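\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{A derivative-free proof of the Sudakov-Fernique inequality\\
and its error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Sudakov-Fernique inequality, and of Chatterjee's
bound for the error in it, for finite-dimensional gaussian vectors with equal
means. No smoothing, differentiation or integration by parts is used. The proof
rests on the remark that when two numbers receive the same noise, the smaller
one cannot overtake the larger.
\end{abstract}

\section{Statement of the result}

The expected supremum of a centered gaussian process grows when its increments
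are enlarged. This principle, the Sudakov-Fernique inequality, lies behind many
of the standard estimates for such processes. Accounts of it and of its uses are
given by Ledoux \& Talagrand \cite{lt}, Adler \& Taylor \cite{at} and Vershynin
\cite{vershynin}.

For any family $A=(A_i)$ of square integrable random variables, write
\[
\gamma^A_{ij} := \ee(A_i-A_j)^2 .
\]
In this notation the classical statement is the following.

\begin{thm}[Sudakov \cite{sudakov}, Fernique \cite{fernique}]\label{sf}
Let $X$ and $Y$ be centered gaussian processes on a countable index set, with
$\gamma^X_{ij}\le\gamma^Y_{ij}$ for every pair $i,j$. Then
$\ee(\sup_i X_i)\le \ee(\sup_i Y_i)$.
\end{thm}

Slepian \cite{slepian} had earlier treated processes with equal variances.
Alexander \cite{alexander} found a geometric proof of Theorem \ref{sf}, and
Vitale \cite{vitale} showed that the two processes may have any common mean.
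Chatterjee \cite{chatterjee} then bounded the error that arises when the
hypothesis holds only approximately. His argument, the simplest earlier one that
we know, has become the textbook proof of Theorem \ref{sf}; see \cite{gs} for
the history. It replaces the maximum by $\beta^{-1}\log\sum_i e^{\beta x_i}$,
differentiates along a path from $X$ to $Y$, integrates by parts, and rearranges
the resulting Hessian.

We will prove Chatterjee's theorem without any of these four operations. Let
$m_n$ be the expected maximum of $n$ independent standard gaussian variables.

\begin{thm}\label{main}
Let $X$ and $Y$ be gaussian random vectors in $\rr^n$, possibly degenerate, with
the same mean vector.
\begin{enumerate}
\item[\textup{(a)}] If $\gamma^X_{ij}\le\gamma^Y_{ij}$ for every pair $i,j$,
then $\ee(\max_i X_i)\le \ee(\max_i Y_i)$.
\item[\textup{(b)}] In all cases, with
$\gamma:=\max_{i,j}|\gamma^X_{ij}-\gamma^Y_{ij}|$,
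\[
\bigl|\ee(\max_i X_i)-\ee(\max_i Y_i)\bigr|
\le m_n\sqrt{\gamma/2}\le\sqrt{\gamma\log n}.
\]
\end{enumerate}
\end{thm}

Theorem \ref{sf} follows from (a) by monotone convergence. The bound stated in
\cite{chatterjee} is $\sqrt{\gamma\log n}$. The intermediate bound is attained
for every $n$, by taking $X$ standard gaussian and $Y=0$.

The idea is to add noise to both vectors. We construct $U$ and $V$ so that $X+U$
and $Y+V$ have the same increments, while $V$ visibly raises an expected maximum
no more than $U$ does. Thus $X+V$ is dominated by $Y+V$, and what remains is to
cancel $V$.

Several of the ingredients are old. The two-coordinate step in Lemma \ref{noise}
is a special case of the rearrangement inequality of Lorentz \cite{lorentz} and
Tchen \cite{tchen}. The closest earlier work is on the supermodular order, where
vectors with equal marginals are compared one pair of coordinates at a time; see
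Block \& Sampson \cite{bs} and M\"uller \& Scarsini \cite{ms} for gaussian
vectors, and Meyer \& Strulovici \cite{mst} for general distributions. The path
$Z_t$ below is the usual one, and the removal of $V$ is modeled on
R{\aa}dstr\"om's cancellation law for convex sets \cite{radstrom}. Part (b)
comes from (a) by the familiar device of adding independent gaussians, for which
we claim no novelty. What we have not found elsewhere is the use of the pair
$(U,V)$, which turns each finite step along the path into an exact inequality,
with no restriction on variances or ranks. None of the results just cited is
assumed in the proof.

\section{Proof}

For a random vector $A$ in $\rr^n$, put $M(A):=\ee(\max_i A_i)$, and regard
$\gamma^A$ as a matrix. We begin with a lemma which says that independent noise
raises the maximum at least as much as shared noise.

\begin{lmm}\label{noise}
Let $\delta$ be a symmetric $n\times n$ matrix with nonnegative entries and zero
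diagonal. There are centered gaussian vectors $U$ and $V$ such that
\[
\gamma^U=\gamma^V+\delta
\qquad\text{and}\qquad
M(x+V)\le M(x+U)\quad\text{for all } x\in\rr^n .
\]
\end{lmm}

\begin{proof}
Take a matrix of independent entries $\xi_{ij}\sim N(0,\delta_{ij}/2)$. Let $U$
be its vector of row sums, and let $V$ be the vector of row sums of the
symmetric matrix with the same upper triangle:
\[
U_i=\sum_{j>i}\xi_{ij}+\sum_{j<i}\xi_{ij},
\qquad
V_i=\sum_{j>i}\xi_{ij}+\sum_{j<i}\xi_{ji}.
\]
Then $\ee U_i^2=\ee V_i^2$, while for $i\ne j$ we have $\ee(U_iU_j)=0$ and
$\ee(V_iV_j)=\delta_{ij}/2$. Hence $\gamma^U=\gamma^V+\delta$.

Now turn the symmetric matrix into the original one, one entry at a time. The
step for a pair $i<j$ replaces $\xi_{ij}$ by $\xi_{ji}$ in row $j$. It changes
the vector $x+(\text{row sums})$
\[
\text{from}\quad a+\xi_{ij}e_i+\xi_{ij}e_j
\quad\text{to}\quad a+\xi_{ij}e_i+\xi_{ji}e_j ,
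\]
where $e_1,\ldots,e_n$ is the standard basis and the random vector $a$ is
independent of $(\xi_{ij},\xi_{ji})$. It suffices to show that, given $a$, this
does not decrease the expected maximum. Since $\xi_{ij}$ and $\xi_{ji}$ are
i.i.d., the conditional laws of both vectors are described symmetrically in $i$
and $j$, so we may assume that $a_i\ge a_j$. But then the first vector attains
its maximum at a coordinate other than $j$, and at every such coordinate the two
vectors agree.
\end{proof}

\noindent{\sc Proof of Theorem \ref{main}.}
We use two elementary facts. First, $\gamma^{A+B}=\gamma^A+\gamma^B$ when $A$
and $B$ are independent and $B$ is centered. Second, for a gaussian vector $A$,
the mean and the matrix $\gamma^A$ determine $M(A)$. Indeed,
$M(A)=\ee A_1+\ee\max_i(A_i-A_1)$, and the gaussian vector $(A_i-A_1)_{i\le n}$
has second moments $(\gamma^A_{i1}+\gamma^A_{j1}-\gamma^A_{ij})/2$.

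\medskip
(a) Apply Lemma \ref{noise} with $\delta=\gamma^Y-\gamma^X$, and take $X$, $Y$
and $(U,V)$ to be independent. Let $\mu$ be the common mean of $X$ and $Y$. For
$0\le t\le1$, the gaussian vector
\[
Z_t:=\mu+\sqrt{1-t}\,(X-\mu)+\sqrt{t}\,(Y-\mu)
\]
has mean $\mu$, and $\gamma^{Z_t}=(1-t)\gamma^X+t\gamma^Y=\gamma^X+t\delta$.
Fix an integer $k\ge1$ and let $\ep=1/\sqrt{k}$. For $0\le t\le 1-1/k$,
\begin{equation}\label{step}
M(Z_t+\ep V)\le M(Z_t+\ep U)=M(Z_{t+1/k}+\ep V).
\end{equation}
The inequality is the lemma, applied conditionally on $Z_t$ with $x=Z_t/\ep$.
The equality holds because both vectors have mean $\mu$ and the same matrix of
increments, namely $\gamma^X+(t+1/k)\delta+\gamma^V/k$. Chaining \eqref{step}
over $t=0,1/k,\ldots,(k-1)/k$ gives
\[
M(X+\ep V)\le M(Y+\ep V).
\]
Deleting $\ep V$ changes each side by at most $\ep\,\ee(\max_i|V_i|)$, and $V$
does not depend on $k$. Letting $k\to\infty$, we get $M(X)\le M(Y)$.

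\medskip
(b) Let $G$ be a standard gaussian vector independent of $Y$, and put
$Y'=Y+\sqrt{\gamma/2}\,G$. For $i\ne j$ we have
$\gamma^{Y'}_{ij}=\gamma^Y_{ij}+\gamma\ge\gamma^X_{ij}$. So by part (a),
\[
M(X)\le M(Y')\le M(Y)+m_n\sqrt{\gamma/2},
\]
and the same holds with $X$ and $Y$ exchanged. It remains to recall why
$m_n\le\lambda:=\sqrt{2\log n}$. For $n=1$ both sides vanish. For $n\ge2$,
Jensen's inequality gives
\[
e^{\lambda m_n}\le\sum_{i=1}^n\ee\, e^{\lambda G_i}
= ne^{\lambda^2/2}=e^{\lambda^2},
\]
which completes the proof. \qed

\end{document}
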